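\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Aout}{A^{\mathrm{o}}_T}
\newcommand{\muDR}{\mu_{\mathrm{DR}}}
\newcommand{\DDR}{\Delta_{\mathrm{DR}}}
\newcommand{\Dmin}{\Delta_{\mathrm{DR,min}}}
\newcommand{\Hcov}{H_{\mathrm{cover}}}
\newcommand{\Hsrc}{H_{\mathrm{search}}}
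\newcommand{\Hsum}{H_{\mathrm{sum}}}
\DeclareMathOperator{\UCB}{UCB}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator*{\argmax}{argmax}

\title{Tight Distribution-Dependent Rates for\\ Multi-Distribution Learning via Fractional Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-distribution learning (MDL), a learner samples adaptively from $k$ distributions in order to find the decision with the best worst-case reward. We study the probability of missing this decision with a budget of $T$ samples. The guarantee of Hanashiro and Jaillet for their LCB-DR algorithm uses knowledge of the suboptimality gaps, and its budget is a sum of inverse squared gaps over all distributions. We replace this sum by the larger of two quantities: the value of a fractional covering program, and the cost of searching the distributions for a single decision. The resulting complexity $H^*$ is at most a constant times the sum and can be smaller by a factor of order $k$. We give an anytime algorithm, Cover-DR, whose error probability decays as $\exp(-\Omega(T/H^*))$ when it is given only the number $H^*$. For every matrix of gaps, we prove a lower bound that matches this exponent up to a universal constant. If only an upper bound $h_{\max}$ on $H^*$ is available, the exponent loses a factor of order $\log h_{\max}$. We show that this loss is unavoidable and can be of order $\sqrt{k}$, whereas for multi-armed bandits it is logarithmic in the number of arms.
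\end{abstract}

\tableofcontents

\section{Introduction}
A model that serves several populations is often judged by the population it serves worst. Let $\Ac$ be a set of $l$ decisions, let $\Uc$ be a collection of $k$ distributions on a data space $\Xc$, and let $r:\Ac\times\Xc\to[0,1]$ be a reward function. Writing $\mu(a;Q)\coloneqq\Eb_{X\sim Q}[r(a,X)]$, the distributionally robust problem is
\begin{equation}\tag{DR}\label{eq:dr}
    \max_{a\in\Ac}\muDR(a),\qquad \muDR(a)\coloneqq\min_{Q\in\Uc}\mu(a;Q).
\end{equation}
In \emph{multi-distribution learning (MDL)} \cite{BHPQ17,HJZ22}, the distributions are unknown, and the learner chooses, one sample at a time, which of them to draw from.

Hanashiro and Jaillet \cite{HJ26} showed that on a fixed instance the probability of failing to solve \eqref{eq:dr} is exponentially small in the budget. Their adaptive algorithm, LCB-DR, goes through the decisions and locates the worst-case distribution of each. Its round lengths depend on the unknown gaps, and they ask whether it can be tuned with little prior information. They give no lower bound.

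Locating every worst-case distribution is more than the task requires. To discard a decision, it is enough to find \emph{some} distribution on which it falls below the optimal value. Moreover, one data point reveals the rewards of all decisions, so a single distribution may serve to discard many of them, even if it is the worst case for none. The cheapest way to discard all suboptimal decisions is thus the solution of a covering program. That program depends on the unknown means, and in the fixed-budget setting the cost of finding its solution affects the error exponent. We show that the optimal cover can nevertheless be exploited, at the extra cost of searching on behalf of just \emph{one} decision.

\subsection{Main results}
Let $a^*$ be the optimal decision, $v\coloneqq\muDR(a^*)$ its value, and $\Aout$ the output after $T$ samples. For this summary, put $\gamma(a,Q)=|\mu(a;Q)-v|$, let $W_a$ be the set of distributions with $\mu(a;Q)<v$, and define
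\begin{gather*}
    \Hcov=\min\Big\{\sum_{Q}n_Q:\ n\geq0,\ \sum_{Q\in W_a}n_Q\gamma(a,Q)^2\geq1\ \text{ for all }a\neq a^*\Big\},\\
    \Hsrc=\max_{a\neq a^*}\sum_{Q}\gamma(a,Q)^{-2}.
\end{gather*}
Our complexity $H^*$ is $\max\{\Hcov,\Hsrc\}$, after an optimal truncation that handles means close to $v$ (Section~\ref{sec:complexity}). Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item In Section~\ref{sec:cover}, we introduce the anytime algorithm Cover-DR. Given any $h\geq H^*$, it satisfies
\[
    \Pb(\Aout\neq a^*)\leq\exp(\Lambda-cT/h),
\]
where $c$ is a universal constant and $\Lambda$ is explicit and independent of $T$. The rewards of different decisions may be arbitrarily dependent. A version that takes no information about the instance loses a factor of order $\log H^*(\log\log H^*)^2$ in the exponent.

\item In Section~\ref{sec:compare}, we show that the LCB-DR guarantee needs at least $9G\log(2k/\delta)$ samples to reach error $\delta$, where $G$ is a sum of inverse squared gaps. We always have $H^*\leq4G$. The ratio $G/H^*$ can be of order $k$, and a polynomial saving occurs even for constant $\delta$.

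\item In Section~\ref{sec:lower}, we prove three lower bounds. First, for every matrix $\gamma$, the exponent in (i) is minimax optimal up to a universal constant over a family of instances with these same gaps. Second, adapting to an unknown $H^*\leq h_{\max}$ costs a factor of order $\log h_{\max}$, which Cover-DR attains. Third, the term $\Lambda$ cannot in general be improved by more than logarithmic factors.

\item In Section~\ref{sec:variance}, we sharpen the upper bound when the means are close to $0$ or $1$.
\end{enumerate}

\subsection{Related work}
The worst-case sample complexity of MDL has been studied extensively \cite{BHPQ17,HJZ22,Pen24,ZZC24}. Nguyen, Mehta and Guzm\'an \cite{NMG24} improve on worst-case rates for approximate group-robust optimization under a sparsity condition on the groups. For exact identification with a fixed budget, the best MDL guarantee we know of is that of \cite{HJ26}, which builds on the UCB-E algorithm of \cite{ABM10}.

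The closest bandit problem is maximin action identification \cite{GKK16}, where a sample concerns a single pair $(a,Q)$. For that model, Li, Nguyen and Jun \cite{LNJ26} give a parameter-free fixed-budget algorithm with exponent of order $T/(H_2\log(kl))$. Their $H_2$ is, up to a logarithmic factor, a sum of inverse squared gaps over all pairs. They also treat approximate identification, and their upper and lower bounds do not match. In robust ranking and selection, Li, Wan and Hong \cite{LWH25} study procedures that concentrate sampling on $k+l-1$ pairs. Samples are not shared between decisions in these models, so there is no cover to optimize. Max-min grouped bandits \cite{WS21} allow overlapping groups and are analyzed through one gap per arm. Set cover appears in \cite{XLJ26}, where a small set of arms is itself the object to be identified.

For ordinary bandits, Carpentier and Locatelli \cite{CL16} showed that not knowing the complexity costs a factor logarithmic in the number of arms, matching the upper bound of \cite{ABM10}. Komiyama, Tsuchiya and Honda \cite{KTH22} bound the minimax exponent by the value of a one-shot game, in which the learner must choose an allocation that makes every misleading estimate unlikely. Komiyama, Jang and Honda \cite{KJH25} show that this value is asymptotically attainable up to a factor of two. We adopt their viewpoint. Our main step, Lemma~\ref{lem:round}, solves the analogous game for MDL with the complexity $H^*$, in a form that yields non-asymptotic bounds.

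Several other ingredients have known origins. Allocation programs are standard in fixed-confidence identification \cite{GK16}, and the sum in $\Hsrc$ is the complexity of a thresholding bandit \cite{LGC16}. Charging wrong decisions to cumulative estimation error follows \cite{FKQR21}. Our search distribution is a form of inverse gap weighting \cite{AL99}, and weights on the dual side of a covering problem are a classical tool for finding covers \cite{BG95}. Our lower bounds use the reflection technique of \cite{CL16,LGC16}.

\section{Preliminaries}
\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$ and $x_+=x\vee0$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Logarithms are natural unless a base is shown, and $\kl(p,q)$ is the relative entropy between Bernoulli laws with means $p$ and $q$.

\subsection{Multi-distribution learning}
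At each time $t\in[T]$, the learner picks $Q_t\in\Uc$, possibly at random, and observes a fresh $X_t\sim Q_t$. It knows $r$, so it can evaluate $r(a,X_t)$ for every $a$. We treat $\Uc$ as a set of $k$ labels, and two labels may carry the same law.

\begin{assump}\label{ass}
We have $2\leq k,l<\infty$, the rewards lie in $[0,1]$, and \eqref{eq:dr} has a unique solution $a^*$.
\end{assump}

This assumption is in force throughout. Unlike \cite{HJ26}, we do not need worst-case distributions to be unique. We put $v\coloneqq\muDR(a^*)$ and $\Ac^-\coloneqq\Ac\setminus\{a^*\}$, and we use the gaps
\[
    \DDR(a)\coloneqq v-\muDR(a),\qquad \Dmin\coloneqq\min_{a\in\Ac^-}\DDR(a),\qquad \Delta_a(Q)\coloneqq\mu(a;Q)-\muDR(a).
\]

\subsection{Complexity measures}\label{sec:complexity}
A mean very close to $v$ is expensive to resolve, and the learner need not resolve it. To express this, we call $d=(d_a)_{a\in\Ac^-}$ a \emph{margin vector} if $0<d_a\leq\DDR(a)$ for all $a\in\Ac^-$. Given $d$, define for $a\in\Ac^-$
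\[
    W_a\coloneqq\{Q\in\Uc:\mu(a;Q)\leq v-d_a\},\qquad \gamma(a,Q)\coloneqq d_a\vee|\mu(a;Q)-v|,
\]
and let $\Gamma(Q)\coloneqq\min_{a\in\Ac^-}\gamma(a,Q)$. The members of $W_a$ are the \emph{witnesses} against $a$. There is at least one, and each satisfies $\gamma(a,Q)=v-\mu(a;Q)$. A \emph{cover} is a vector $n\in[0,\infty)^{\Uc}$ such that
\begin{equation}\label{eq:cover}
    \sum_{Q\in W_a}n_Q\,\gamma(a,Q)^2\geq1\qquad\text{for all }a\in\Ac^-.
\end{equation}
Its \emph{cost} is $\sum_Qn_Q$. Let $\Hcov(d)$ be the least cost of a cover, and set
\[
    \Hsrc(d)\coloneqq\max_{a\in\Ac^-}\sum_{Q\in\Uc}\gamma(a,Q)^{-2},\qquad H(d)\coloneqq\Hcov(d)\vee\Hsrc(d),\qquad H^*\coloneqq\min_dH(d).
\]
The minimum exists: raising $d_a$ to $\min_{Q\in W_a}\gamma(a,Q)$ does not increase $H(d)$, which leaves finitely many candidates. Margins appear only in the analysis. We write $H^*(\mu)$ when the matrix of means needs to be specified.

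We also use two quantities in which the maximum over decisions is taken inside the sum:
\[
    \Hsum(d)\coloneqq\sum_{Q\in\Uc}\Gamma(Q)^{-2},\qquad
    G\coloneqq\sum_{Q\in\Uc}\max_{a\in\Ac}\big(\Delta_a(Q)\vee\DDR(a)\vee\Dmin\big)^{-2}.
\]
The first enters our lower-order term, and the second governs LCB-DR. The next lemma is proved in Appendix~\ref{app:compare}.

\begin{lem}[Ordering of the measures]\label{lem:order}
Every margin vector satisfies $k\vee\Dmin^{-2}\leq H(d)\leq\Hsum(d)$. For the choice $d_a=\DDR(a)$, we have $\Hsum(d)\leq4G$. Consequently, $G/k\leq H^*\leq4G$.
\end{lem}

\subsection{Algorithmic tools}\label{sec:tools}
We split the samples from each distribution into consecutive blocks, where block $j\geq0$ has $2^j$ samples. A distribution is \emph{at level $j$} if block $j$ is its last complete block. In that case, $\hat\mu(a;Q)$ denotes the average of $r(a,\cdot)$ over block $j$ alone, and $\beta(Q)\coloneqq\beta_j$, where
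\[
    \beta_j\coloneqq1\wedge\sqrt{L_j/2^j},\qquad L_j\coloneqq\log\big(4kl(j+1)(j+2)\big).
\]
We set $\UCB(a,Q)\coloneqq\hat\mu(a;Q)+\beta(Q)$. These widths correspond to a constant confidence level and do not depend on $T$. The analysis allows the confidence bounds to fail and controls the total size of the failures.

\section{Covering}\label{sec:cover}
At each step, Cover-DR votes for a decision
\[
    b\in\argmax_{a\in\Ac}\min_{Q\in\Uc}\UCB(a,Q)
\]
and draws one sample. Given a guess $h\geq1$ of the complexity, it chooses the sample by one of three rules.

\begin{enumerate}
\item \emph{Cover.} For $\theta\in\Rb$, consider the zero-sum game with value
\[
    \kappa(\theta)\coloneqq\max_{x}\min_{y}\sum_{Q\in\Uc}\sum_{a\in\Ac}x_Q\,y_a\,\big(\theta-\UCB(a,Q)\big)_+^2,
\]
where $x$ and $y$ are probability vectors on $\Uc$ and $\Ac$. The function $\kappa$ is continuous and nondecreasing, vanishes for $\theta\leq0$ and tends to infinity. Let $\theta$ be the smallest solution of $\kappa(\theta)=1/(16h)$, and let $x,y$ be optimal strategies there. By the minimax theorem,
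\begin{align}
    \sum_{Q}x_Q\big(\theta-\UCB(a,Q)\big)_+^2&\geq\frac1{16h}\qquad\text{for all }a\in\Ac,\label{eq:primal}\\
    \sum_{a}y_a\big(\theta-\UCB(a,Q)\big)_+^2&\leq\frac1{16h}\qquad\text{for all }Q\in\Uc.\label{eq:dual}
\end{align}
The first rule draws a distribution according to $x$.

\item \emph{Search.} For a decision $a$, put $R(a,Q)\coloneqq|\hat\mu(a;Q)-\theta|+\beta(Q)$. Let $\rho_a$ be the smallest $\rho\geq0$ with $\sum_Q(\rho\vee R(a,Q))^{-2}\leq9h$. The second rule draws according to the probability vector
\[
    p_a(Q)\ \propto\ \big(\rho_a\vee R(a,Q)\big)^{-2}.
\]

\item \emph{Refine.} For a decision $a$, let $\hat Q_a$ maximize $\beta(Q)$ over $\{Q:R(a,Q)\leq6\beta(Q)\}$. If this set is empty, $\hat Q_a$ is arbitrary. The third rule picks $\hat Q_a$.
\end{enumerate}

The rules are designed so that a wrong vote causes a badly estimated distribution to be sampled. If $\theta\leq v$, then \eqref{eq:primal} presents false evidence against $a^*$, and the first rule samples its source. If $\theta>v$, then \eqref{eq:dual} says that the estimates show no cheap cover, although one exists. Therefore a witness is being overestimated, either for $b$ or for a constant fraction of the decisions under $y$. It is then enough to search on behalf of one random decision, which is why $\Hsrc$ is a maximum over decisions. The third rule serves only to reduce the lower-order term.

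To handle an unknown complexity, we draw $h$ afresh at each step from a probability distribution $\omega$ on a countable subset of $[1,\infty)$. Ties are broken by a fixed rule. Finding $\theta$ is a one-dimensional search in which each evaluation of $\kappa$ is a linear program; we assume that these computations are exact.

\begin{algorithm}
\caption{Cover-DR}\label{alg}
\begin{algorithmic}[1]
\Require Distribution $\omega$ over guesses of the complexity.
\State Draw one sample from each $Q\in\Uc$.
\For{$t=k+1,\dots,T$}
    \State Record a vote $b_t\in\argmax_{a}\min_Q\UCB(a,Q)$.
    \State Draw $h_t\sim\omega$ and compute $\theta,x,y$ with $h=h_t$.
    \State With probability $1/2$ set $a=b_t$; otherwise draw $a\sim y$.
    \State With probability $1/3$ each, draw $Q_t\sim x$, draw $Q_t\sim p_a$, or set $Q_t=\hat Q_a$.
    \State Sample $X_t\sim Q_t$, and update the estimates if a block is completed.
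\EndFor
\Ensure A most frequent vote $\Aout$ among $b_{k+1},\dots,b_T$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Cover-DR error probability]\label{thm:main}
Let $d$ be any margin vector, let $h\geq H(d)$, and let $s$ be the number of nonzero entries of any cover of cost at most $h$. For every $T>k$, Cover-DR satisfies
\[
    \Pb(\Aout\neq a^*)\leq\exp\Big(\Lambda-\frac{c\,\omega(h)\,T}{h}\Big),
\]
where $c=2^{-17}$ and
\[
    \Lambda\lesssim1+\min\Big\{\frac{\Hsum(d)}{h}\log(kl\log h),\ \ s\log^2(lh)\Big\}.
\]
\end{thm}

The proof is in Appendices~\ref{app:conc} and~\ref{app:main}. Three choices of $\omega$ are of interest.

\begin{cor}[Budgets]\label{cor:budget}
Fix $\delta\in(0,1)$ and a margin vector $d$. Write $H=H(d)$, let $s$ be the support size of a cover of cost at most $H$, and put
\[
    T_\delta\coloneqq H\log\frac1\delta+\min\big\{\Hsum(d)\log(kl\log H),\ sH\log^2(lH)\big\}.
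\]
There is a universal constant $C$ such that Cover-DR errs with probability at most $\delta$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\omega$ is the point mass at some $h\in[H,4H]$, and $T\geq CT_\delta$.
\item $\omega$ is uniform on $\{2^j:1\leq j\leq\lceil\log_2h_{\max}\rceil\}$ for some $h_{\max}\geq H$, and $T\geq CT_\delta\log h_{\max}$.
\item $\omega(2^j)\propto1/(j\log^2(j+1))$ for $j\geq1$, and $T\geq CT_\delta\log H\,\log^2(2+\log H)$.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}. In (b) and (c), take for $h$ the smallest power of two that is at least $H$.
\end{proof}

In case (c), the algorithm receives no gaps, no budget, no confidence level and no ordering of the decisions. This answers the tuning question of \cite{HJ26}.

\begin{rem}[The optimal decision]
The means of $a^*$ enter $H^*$ only through $v$. A fixed-budget learner does not have to certify that $a^*$ does well on every distribution. It only has to check the apparent evidence against $a^*$, and the first rule does so.
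\end{rem}

\subsection{Covering v.s.\ optimism}\label{sec:compare}
We first recall the guarantee in \cite[Section 4]{HJ26}. Suppose that each decision has a unique worst-case distribution. Let $\Delta_{a,\min}$ be the smallest positive value of $\Delta_a(\cdot)$, and put $C_a\coloneqq(\DDR(a)\vee\Dmin)/\Delta_{a,\min}$. LCB-DR visits the decisions in an order $a_1,\dots,a_l$, with parameters $\epsilon_1,\dots,\epsilon_l$. If $N_{j-1}(Q)$ samples have been taken from $Q$ before round $j$, the condition imposed on the length $T_j$ of that round implies
\begin{equation}\label{eq:hj-length}
    T_j\geq\sum_{Q\in\Uc}\big(m_j(Q)-N_{j-1}(Q)\big)_+,\qquad m_j(Q)\coloneqq\frac{36\,\epsilon_j}{25\,(\Delta_{a_j}(Q)\vee\Delta_{a_j,\min})^2}.
\end{equation}
The error probability is then shown to be at most
\begin{equation}\label{eq:hj-error}
    2k\sum_{j=1}^lu_j\exp\Big(-\frac{2(C_{a_j}^2\wedge1)\,\epsilon_j}{25}\Big),
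\end{equation}
where $u_j\geq1$ bounds the number of samples taken by the end of round $j$.

\begin{prop}[Budget of LCB-DR]\label{prop:hj}
If \eqref{eq:hj-error} is at most $\delta\in(0,1)$, then every run satisfying \eqref{eq:hj-length} uses at least $9G\log(2k/\delta)$ samples.
\end{prop}

The proof is in Appendix~\ref{app:compare}. By Lemma~\ref{lem:order}, Corollary~\ref{cor:budget}(a) with $d_a=\DDR(a)$ needs a budget of order at most
\[
    G\log\big(kl\log(4G)/\delta\big).
\]
Up to constants, this exceeds the bound in Proposition~\ref{prop:hj} only by an additive term $G\log(l\log(4G))$ that does not depend on $\delta$. (The proposition ignores the factors $u_j$ and the number of terms in \eqref{eq:hj-error}.) With the best margin vector, the coefficient of $\log(1/\delta)$ drops from $G$ to $H^*$.

The following example shows how large the saving can be. Let $k\geq3$ and $0<\Delta\leq1/(4\sqrt k)$. Take distributions $Q_1,\dots,Q_k$ and decisions $a^*,a_1,\dots,a_{k-1}$, with
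\[
    \mu(a^*;Q_k)=\tfrac12,\qquad \mu(a_i;Q_i)=\tfrac12-2\Delta,\qquad \mu(a_i;Q_k)=\tfrac12-\Delta,
\]
and all other means equal to $1$. Each $a_i$ has its own worst-case distribution, and $G=k/(4\Delta^2)$. With $d_a=\Delta$, however, $Q_k$ is a witness against every $a_i$. Putting weight $\Delta^{-2}$ on it gives a cover with $s=1$, and $\Hsrc(d)\leq\frac54\Delta^{-2}+4k\leq2\Delta^{-2}$. Up to constants, the budgets are
\[
    \underbrace{\frac{k}{\Delta^2}\log\frac k\delta}_{\text{LCB-DR (at least)}}\qquad\text{v.s.}\qquad
    \underbrace{\frac1{\Delta^2}\Big(\log\frac1\delta+\log^2\frac1\Delta\Big)}_{\text{Cover-DR (at most)}}.
\]
As $\delta\to0$, the ratio is of order $k$, the largest that Lemma~\ref{lem:order} permits. For $k\geq16$ and $\Delta=1/k$, it is of order $k/\log k$ already at constant $\delta$, and the parameter-free version gives up only further logarithmic factors.

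\section{Lower bounds}\label{sec:lower}
Our lower bounds use \emph{Bernoulli instances}: $\Xc=\{0,1\}^{\Ac}$, $r(a,x)=x_a$, and each distribution is a product measure. Such an instance is specified by its matrix of means $\nu$, and we write $\Pb_\nu(\mathrm{error})$ for the probability of missing its optimal decision. Every instance below has a unique optimal decision. A constant output is always right on one fixed instance, so the bounds concern finite families, which the learner may know in advance. Proofs are in Appendix~\ref{app:lower}.

\subsection{Known complexity}
The first bound applies to any prescribed gaps and witness sets. The members of the family differ only in which means lie above $v$ and which lie below.

\begin{thm}[Optimality of the exponent]\label{thm:lower}
Let $\mu$ have entries in $[2/5,3/5]$, and let $d$ be a margin vector for it, with associated $a^*$, $v$ and $\gamma$. There is a finite family $\Fc$ of Bernoulli instances such that each $\nu\in\Fc$ satisfies
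\[
    \min_Q\nu(a^*;Q)=v,\qquad|\nu(a;Q)-v|=\gamma(a,Q)\ \text{ for all }a\in\Ac^-,\,Q\in\Uc,\qquad H^*(\nu)\leq4H(d),
\]
and such that, for every $T$ and every algorithm,
\[
    \max_{\nu\in\Fc}\Pb_\nu(\mathrm{error})\geq\frac14\exp\Big(-\frac{50\,T}{H(d)}\Big).
\]
\end{thm}

Cover-DR with $h=4H(d)$ applies to all of $\Fc$. Hence the minimax error on $\Fc$ is $\exp(-\Theta(T/H(d)))$ for large $T$, with universal constants. In particular, this holds for the margin vector attaining $H^*$. The restriction on the range is mild, since the map $\mu\mapsto(2+\mu)/5$ brings any instance into it and multiplies $H^*$ by $25$.

\subsection{Unknown complexity}
The factor $\log h_{\max}$ in Corollary~\ref{cor:budget}(b) cannot be avoided.

\begin{thm}[Price of adaptation]\label{thm:adapt}
Let $m\geq2$, $k=m^2+m+1$, $l=m^2+1$ and $h_{\max}=24m^34^m$. There is a finite family of Bernoulli instances, all with $H^*\leq h_{\max}$, such that for every $T$ and every algorithm, some member $\nu$ satisfies
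\[
    \Pb_\nu(\mathrm{error})\geq\frac14\exp\Big(-\frac{256\,T}{m\,H^*(\nu)}\Big).
\]
\end{thm}

Here $m\asymp\log h_{\max}\asymp\sqrt k$. So no algorithm has an exponent of order $T/(H^*\log k)$ on all instances, in contrast with the bandit case \cite{ABM10}. The reason is that one distribution can discard all decisions at a given gap scale. Many scales can then be present while contributing little to $H^*$, and the learner must divide its budget among them.

\subsection{Moderate confidence}
The second term of $T_\delta$ is also needed.

\begin{prop}[Constant error probability]\label{prop:burn}
Let $m\geq2$, $k=m^2+1$, $l=m+1$ and $0<\Delta\leq1/(4m)$. There is a finite family of Bernoulli instances with the following properties. With all margins equal to $\Delta$, each member has $H(d)\leq2m/\Delta^2$, $\Hsum(d)\leq2m^2/\Delta^2$, and a cover of cost $m/\Delta^2$ with $s=m$. Any algorithm with error probability at most $1/8$ on every member needs $T\geq3m^2/(512\Delta^2)$.
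\end{prop}

On this family, Theorem~\ref{thm:main} with $h=2m/\Delta^2$ gives a budget of $m^2/\Delta^2$ up to logarithmic factors, using either term of the minimum. So neither term can be improved by more than such factors in general.

\section{Extending to low-variance rewards}\label{sec:variance}
A reward in $[0,1]$ whose mean is close to $0$ or $1$ has small variance. We can exploit this through the classical variance-stabilizing map $\psi(p)\coloneqq\frac2\pi\arcsin\sqrt p$. It is an increasing bijection of $[0,1]$, so the matrices $\mu$ and $\psi\circ\mu$ have the same optimal decision.

\begin{cor}[Variance-stabilized rate]\label{cor:variance}
Run Cover-DR with $\psi(\hat\mu(a;Q))$ in place of $\hat\mu(a;Q)$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:budget} hold with all complexity measures computed from $\psi\circ\mu$. Moreover, $H^*(\psi\circ\mu)\leq\frac{\pi^2}{4}H^*(\mu)$.
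\end{cor}

The proof is in Appendix~\ref{app:variance}. For example, in realizable classification we have $v=1$. Since $1-\psi(1-\gamma)\geq\frac2\pi\sqrt\gamma$, each $\gamma(a,Q)^2$ in the definition of $H^*$ may then be replaced by $\gamma(a,Q)$, up to a constant factor.

\section{Discussion}
The error exponent in MDL is governed by two costs: that of the cheapest fractional cover of the suboptimal decisions, and that of searching for a witness against one of them. Cover-DR attains this exponent up to a universal constant, and it pays the optimal price when the complexity is only known to lie below a given bound.

Our results have limitations. We did not optimize the constant $c$, which is much smaller than the corresponding constant in \cite{HJ26}, so the improvement is in the order of the rate. Theorem~\ref{thm:lower} is a minimax statement over instances with given gaps, and a finer measure, for instance one that counts the witnesses against each decision, might do better on some of them. At constant confidence, we have shown near-tightness only on a specific family. Finally, we have treated only exact identification, and it would be interesting to bound the simple regret in terms of covers.

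\newpage
\appendix
\numberwithin{equation}{section}

\section{Cumulative estimation error}\label{app:conc}
In this appendix and the next, we fix a margin vector $d$, a number $h\geq H(d)$, and a cover $n$ with cost at most $h$ and $s$ nonzero entries. Since $h\geq\Hsrc(d)$ and $\gamma\leq1$, we have
\begin{equation}\label{eq:h-basic}
    h\geq k\qquad\text{and}\qquad\gamma(a,Q)^2\geq1/h\quad\text{for all }a\in\Ac^-,\ Q\in\Uc.
\end{equation}

\subsection{Concentration inequality}
We may suppose that an infinite i.i.d.\ sequence is drawn from each distribution in advance, so that all blocks are defined. Let $\hat\mu_j(a;Q)$ be the average reward of $a$ on block $j$ of $Q$, and put
\[
    D_{Q,j}\coloneqq\max_{a\in\Ac}|\hat\mu_j(a;Q)-\mu(a;Q)|,\qquad Z_{Q,j}\coloneqq D_{Q,j}\,\Ib\{D_{Q,j}>\beta_j\}.
\]
The variables $D_{Q,j}$ are independent and lie in $[0,1]$. Hoeffding's inequality and a union bound over $\Ac$ give
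\begin{equation}\label{eq:tail}
    \Pb(2^jD_{Q,j}^2>u)\leq2l\,e^{-2u}\qquad\text{for all }u\geq0.
\end{equation}

\begin{lem}\label{lem:mgf}
The variable $\Xi\coloneqq\sum_{Q\in\Uc}\sum_{j\geq0}2^jZ_{Q,j}^2$ satisfies $\Eb[e^{\Xi}]\leq e$.
\end{lem}

\begin{proof}
Fix $Q$ and $j$, and let $Y=2^jD_{Q,j}^2$. If $D_{Q,j}>\beta_j$, then $\beta_j<1$, and so $Y>L_j$. By \eqref{eq:tail},
\begin{align*}
    \Eb\big[e^{2^jZ_{Q,j}^2}\big]&\leq1+\Eb\big[e^Y\Ib\{Y>L_j\}\big]
    =1+e^{L_j}\Pb(Y>L_j)+\int_{L_j}^\infty e^u\,\Pb(Y>u)\,du\\
    &\leq1+4l\,e^{-L_j}=1+\frac1{k(j+1)(j+2)}.
\end{align*}
The fractions on the right sum to $1$ over all $Q$ and $j$. The claim follows from independence and monotone convergence.
\end{proof}

\subsection{Summing along a run}
Consider the state just before step $t>k$. If $Q$ is then at level $j$, write $D_t(Q)=D_{Q,j}$, $Z_t(Q)=Z_{Q,j}$ and $\beta_t(Q)=\beta_j$. We call $Q$ \emph{typical} if $D_t(Q)\leq\beta_t(Q)$, and \emph{coarse} if $\Gamma(Q)\leq10\beta_t(Q)$. Define
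\[
    \phi^{(1)}_t(Q)\coloneqq\frac1h\,\Ib\{Q\text{ is coarse}\},\qquad
    \phi^{(2)}_t(Q)\coloneqq\beta_t(Q)^2\,\Ib\{Q\text{ is coarse and }n_Q>0\}.
\]
Both functions take values in $[0,1]$. They give the two terms of the minimum in Theorem~\ref{thm:main}.

\begin{lem}\label{lem:sums}
On every run,
\[
    \sum_{t>k}Z_t(Q_t)^2\leq2\,\Xi\qquad\text{and}\qquad\sum_{t>k}\phi^{(i)}_t(Q_t)\leq\Phi_i\quad(i=1,2),
\]
for deterministic numbers $\Phi_1\lesssim h^{-1}\Hsum(d)\log(kl\log h)$ and $\Phi_2\lesssim s\log^2(lh)$.
\end{lem}

\begin{proof}
A distribution is sampled at most $2^{j+1}$ times while at level $j$. This gives the first inequality.

Let $J$ be the largest $j$ with $2^j\leq100hL_j$. If $Q$ is coarse at level $j$, then $2^j\leq100L_j\Gamma(Q)^{-2}$. By \eqref{eq:h-basic}, this forces $j\leq J$, and hence $2^j\leq100L_J\Gamma(Q)^{-2}$. Summing a geometric series, $Q$ is sampled at most $400L_J\Gamma(Q)^{-2}$ times while coarse. Also, $2^{j+1}\beta_j^2\leq2L_J$ for $j\leq J$. We can therefore take
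\[
    \Phi_1=400L_J\Hsum(d)/h,\qquad\Phi_2=2s(J+1)L_J.
\]
Since $L_j\lesssim2^{j/2}\log(kl)$, the definition of $J$ gives $2^{J/2}\lesssim h\log(kl)$. Using $h\geq k\geq2$, we obtain $J+1\lesssim\log(lh)$ and then $L_J\lesssim\log(kl\log h)\lesssim\log(lh)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Analysis of one step}
This subsection is deterministic. We fix the state before a step, suppose that the guess drawn in that step is $h$, and omit the time index. Fix $i\in\{1,2\}$ and put
\[
    f(Q)\coloneqq Z(Q)^2+\phi^{(i)}(Q).
\]
We say that $a\in\Ac^-$ is \emph{masked} if there is a witness $Q_0\in W_a$ with
\begin{equation}\label{eq:masked}
    n_{Q_0}>0\qquad\text{and}\qquad\theta-\UCB(a,Q_0)<\gamma(a,Q_0)/2.
\end{equation}

\begin{lem}[Finding a masked decision]\label{lem:masked}
If the vote $b$ differs from $a^*$, then the decision chosen in line 5 of Algorithm~\ref{alg} is masked with probability at least $1/8$.
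\end{lem}

\begin{proof}
For $a\in\Ac$, let $F(a)\coloneqq\sum_Qn_Q(\theta-\UCB(a,Q))_+^2$. If $a\in\Ac^-$ is not masked, then \eqref{eq:cover} gives $F(a)\geq1/4$. On the other hand, \eqref{eq:dual} and $\sum_Qn_Q\leq h$ give $\sum_ay_aF(a)\leq1/16$. So the unmasked members of $\Ac^-$ have total mass at most $1/4$ under $y$.

If $y_{a^*}\leq1/2$, the masked decisions have mass at least $1/4$ under $y$, and the claim follows.

If $y_{a^*}>1/2$, then \eqref{eq:dual} gives $(\theta-\UCB(a^*,Q))_+^2\leq1/(8h)$ for all $Q$. By the choice of $b$, we have $\min_Q\UCB(b,Q)\geq\min_Q\UCB(a^*,Q)$, so the same bound holds with $b$ in place of $a^*$. Thus $F(b)\leq1/8$. Since $b\in\Ac^-$, it is masked, and it is chosen with probability at least $1/2$.
\end{proof}

\begin{lem}[Searching a masked decision]\label{lem:search}
If $\theta>v$ and $a$ is masked, then
\[
    \sum_{Q\in\Uc}p_a(Q)f(Q)+f(\hat Q_a)\geq\frac1{324h}.
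\]
\end{lem}

\begin{proof}
Write $\sigma(Q)\coloneqq\rho_a\vee R(a,Q)$. By the definition of $\rho_a$,
\begin{equation}\label{eq:p-lower}
    p_a(Q)\geq\frac1{9h\,\sigma(Q)^2}\qquad\text{for all }Q\in\Uc.
\end{equation}
Let $Q_0$ be as in \eqref{eq:masked}, and put
\[
    z\coloneqq\theta-\mu(a;Q_0)=(\theta-v)+\gamma(a,Q_0),\qquad\xi\coloneqq D(Q_0)\vee\beta(Q_0).
\]
Then $z\geq\theta-v>0$ and $z\geq\gamma(a,Q_0)\geq d_a$. By \eqref{eq:masked},
\[
    2\xi\geq\UCB(a,Q_0)-\mu(a;Q_0)>z-\gamma(a,Q_0)/2\geq z/2.
\]
Consequently,
\begin{equation}\label{eq:xi}
    z\leq4\xi\qquad\text{and}\qquad R(a,Q_0)\leq D(Q_0)+z+\beta(Q_0)\leq6\xi.
\end{equation}

\smallskip\noindent\emph{Case 1: $\rho_a>6\xi$.} Since $\rho_a$ is positive and minimal, continuity gives
\[
    \sum_Q\sigma(Q)^{-2}=9h\geq9\sum_Q\gamma(a,Q)^{-2}.
\]
So some $Q$ has $\gamma(a,Q)\geq3\sigma(Q)$. We have $\sigma(Q)\geq\rho_a>z\geq d_a$, and hence $\gamma(a,Q)=|\mu(a;Q)-v|$. Both $|\hat\mu(a;Q)-\theta|+\beta(Q)$ and $\theta-v$ are at most $\sigma(Q)$. Therefore
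\[
    3\sigma(Q)\leq D(Q)+|\hat\mu(a;Q)-\theta|+(\theta-v)\leq D(Q)+2\sigma(Q)-\beta(Q).
\]
Thus $D(Q)\geq\sigma(Q)+\beta(Q)$, which implies $Z(Q)\geq\sigma(Q)$. By \eqref{eq:p-lower}, $p_a(Q)f(Q)\geq1/(9h)$.

\smallskip\noindent\emph{Case 2: $\rho_a\leq6\xi$.} Now \eqref{eq:xi} gives $\sigma(Q_0)\leq6\xi$, and \eqref{eq:p-lower} gives
\begin{equation}\label{eq:case2}
    p_a(Q_0)\,\xi^2\geq\frac1{324h}.
\end{equation}
If $Q_0$ is not typical, then $\xi=Z(Q_0)$ and we are done. So suppose that $Q_0$ is typical, which means $\xi=\beta(Q_0)$.

Let $i=2$. We have $\Gamma(Q_0)\leq\gamma(a,Q_0)\leq z\leq4\beta(Q_0)$, so $Q_0$ is coarse. As $n_{Q_0}>0$, it follows that $\phi^{(2)}(Q_0)=\xi^2$, and \eqref{eq:case2} again suffices.

Let $i=1$. By \eqref{eq:xi}, $Q_0$ belongs to the set over which $\hat Q\coloneqq\hat Q_a$ maximizes $\beta$. Hence
\[
    R(a,\hat Q)\leq6\beta(\hat Q)\qquad\text{and}\qquad\beta(\hat Q)\geq\beta(Q_0)\geq z/4.
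\]
If $\hat Q$ is not typical, then \eqref{eq:h-basic} gives
\[
    f(\hat Q)\geq\beta(\hat Q)^2\geq\gamma(a,Q_0)^2/16\geq1/(16h).
\]
If $\hat Q$ is typical, then $|\mu(a;\hat Q)-\theta|\leq R(a,\hat Q)\leq6\beta(\hat Q)$, and so
\[
    |\mu(a;\hat Q)-v|\leq6\beta(\hat Q)+z\leq10\beta(\hat Q).
\]
Also $d_a\leq z\leq4\beta(\hat Q)$. Thus $\gamma(a,\hat Q)\leq10\beta(\hat Q)$, so $\hat Q$ is coarse and $f(\hat Q)\geq1/h$.
\end{proof}

\begin{lem}[Cost of a wrong vote]\label{lem:round}
Let $q$ be the law of the distribution selected by lines 5 and 6 of Algorithm~\ref{alg}. If $b\neq a^*$, then
\[
    \sum_{Q\in\Uc}q(Q)f(Q)\geq\frac1{7776h}.
\]
\end{lem}

\begin{proof}
Suppose that $\theta\leq v$. Then $\theta\leq\mu(a^*;Q)$ for all $Q$, so
\[
    \big(\theta-\UCB(a^*,Q)\big)_+\leq\big(D(Q)-\beta(Q)\big)_+\leq Z(Q).
\]
By \eqref{eq:primal} for $a^*$, we get $\sum_Qx_Qf(Q)\geq1/(16h)$. The claim follows because $q\geq x/3$.

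If $\theta>v$, then Lemmas~\ref{lem:masked} and~\ref{lem:search} bound the sum from below by $\frac18\cdot\frac13\cdot\frac1{324h}=\frac1{7776h}$.
\end{proof}

\subsection{Cover-DR correctness}
Fix $i\in\{1,2\}$. For $k<t\leq T$, let
\[
    P_t\coloneqq\tfrac12\big(Z_t(Q_t)^2+\phi^{(i)}_t(Q_t)\big)\in[0,1],
\]
and let $M_t$ be the conditional expectation of $P_t$ given the history before step $t$. Write $P=\sum_tP_t$ and $M=\sum_tM_t$.

The vote $b_t$ is determined by that history, and $h_t$ is independent of it. By Lemma~\ref{lem:round}, $M_t\geq\omega(h)/(15552h)$ whenever $b_t\neq a^*$. If $\Aout\neq a^*$, then at least half of the $T-k$ votes are wrong, and so
\begin{equation}\label{eq:M-large}
    \frac M4\geq\frac{\omega(h)(T-k)}{124416\,h}.
\end{equation}

Next we bound the exponential moment of $M/4$. Since $e^{-u}\leq1-u/2$ on $[0,1]$, the conditional expectation of $e^{-P_t}$ is at most $e^{-M_t/2}$. Iterating gives $\Eb[e^{M/2-P}]\leq1$. Lemma~\ref{lem:sums} gives $P\leq\Xi+\Phi_i/2$, so Lemma~\ref{lem:mgf} yields $\Eb[e^P]\leq e^{1+\Phi_i/2}$. By the Cauchy--Schwarz inequality,
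\[
    \Eb\big[e^{M/4}\big]\leq\Eb\big[e^{M/2-P}\big]^{1/2}\,\Eb\big[e^P\big]^{1/2}\leq e^{1/2+\Phi_i/4}.
\]
Markov's inequality, \eqref{eq:M-large} and $k\leq h$ now give
\[
    \Pb(\Aout\neq a^*)\leq\exp\Big(\frac12+\frac{\Phi_i}4-\frac{\omega(h)(T-k)}{124416\,h}\Big)\leq\exp\Big(1+\frac{\Phi_i}4-\frac{\omega(h)\,T}{2^{17}h}\Big).
\]
This holds for both values of $i$, so the theorem follows with $\Lambda=1+(\Phi_1\wedge\Phi_2)/4$. \qed

\section{Covering v.s.\ optimism}\label{app:compare}
Write $g(a,Q)\coloneqq\Delta_a(Q)\vee\DDR(a)\vee\Dmin$, so that $G=\sum_Q\max_ag(a,Q)^{-2}$.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
We have $\Hsrc(d)\geq k$ because $\gamma\leq1$. If $Q$ is a worst-case distribution for $a\in\Ac^-$, then $\gamma(a,Q)=\DDR(a)$, so $\Hsrc(d)\geq\Dmin^{-2}$.

Clearly $\Hsrc(d)\leq\Hsum(d)$. The vector $n_Q=\Gamma(Q)^{-2}$ is a cover, since any single witness contributes at least $1$ to \eqref{eq:cover}. So $\Hcov(d)\leq\Hsum(d)$ as well.

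Let $d_a=\DDR(a)$. For $a\in\Ac^-$,
\[
    \Delta_a(Q)\leq|\mu(a;Q)-v|+\DDR(a)\leq2\gamma(a,Q),
\]
and hence $g(a,Q)\leq2\gamma(a,Q)$. This gives $\Hsum(d)\leq4G$. Finally, $G\leq k\Dmin^{-2}\leq kH^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hj}]
Each term of \eqref{eq:hj-error} is at most $\delta$, so $(C_{a_j}\wedge1)^2\epsilon_j\geq\frac{25}2\log(2k/\delta)$. For all $a$ and $Q$,
\[
    (C_a\wedge1)\big(\Delta_a(Q)\vee\Delta_{a,\min}\big)\leq\Delta_a(Q)\vee C_a\Delta_{a,\min}=g(a,Q).
\]
Therefore $m_j(Q)\geq18\log(2k/\delta)\,g(a_j,Q)^{-2}$. Let $N(Q)$ be the final number of samples from $Q$, and let $T=\sum_QN(Q)$. By \eqref{eq:hj-length},
\[
    T\geq\sum_Q\sum_{j=1}^l\big(m_j(Q)-N(Q)\big)_+\geq\sum_Q\Big(\max_jm_j(Q)-N(Q)\Big)\geq18G\log(2k/\delta)-T.
\]
Rearranging proves the claim.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}
Fix an algorithm, and let $N(Q)$ be the number of samples it takes from $Q$. For Bernoulli instances $\nu$ and $\nu'$, the relative entropy between the two laws of the run is
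\begin{equation}\label{eq:chain}
    K(\nu,\nu')=\sum_{Q\in\Uc}\Eb_\nu[N(Q)]\sum_{a\in\Ac}\kl\big(\nu(a;Q),\nu'(a;Q)\big),
\end{equation}
and $K(\nu,\nu')\geq\kl(\Pb_\nu(E),\Pb_{\nu'}(E))$ for every event $E$ determined by the run. The same holds for a run ended at a stopping time; see \cite[Lemma 1]{KCG16} and its proof. Since $\kl(p,q)\geq p\log(1/q)-\log2$, we obtain
\begin{equation}\label{eq:change}
    \Pb_\nu(E)\geq\tfrac12\quad\Longrightarrow\quad\Pb_{\nu'}(E)\geq\tfrac14e^{-2K(\nu,\nu')}.
\end{equation}
We also use the bound $\kl(p,q)\leq(p-q)^2/(q(1-q))$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Throughout this proof, $v$, $\gamma$, $W_a$, $\Hcov$ and $\Hsrc$ refer to $\mu$ and $d$. Since $\gamma\leq1/5$, all numbers $v\pm\gamma(a,Q)$ lie in $[1/5,4/5]$. So the Bernoulli relative entropy between $v-\gamma(a,Q)$ and $v+\gamma(a,Q)$, in either order, is at most $25\gamma(a,Q)^2$.

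\paragraph{The family.}
Fix any $Q^\circ\in\Uc$. In every member of $\Fc$, the decision $a^*$ has mean $v$ on $Q^\circ$ and mean $1$ elsewhere. The members are as follows.
\begin{itemize}
\item In $\nu^0$, each $a\in\Ac^-$ has mean $v-\gamma(a,Q)$ for $Q\in W_a$ and $v+\gamma(a,Q)$ for $Q\notin W_a$.
\item For $a\in\Ac^-$, the instance $\nu^a$ agrees with $\nu^0$, except that $a$ has mean $v+\gamma(a,Q)$ for all $Q$.
\item For $a\in\Ac^-$ and $Q\in\Uc$, the instance $\nu^{a,Q}$ agrees with $\nu^a$, except that the entry $(a,Q)$ equals $v-\gamma(a,Q)$.
\end{itemize}
The unique optimal decision is $a^*$ in $\nu^0$ and $\nu^{a,Q}$, and it is $a$ in $\nu^a$.

\paragraph{Complexities.}
With margins $d$, the instance $\nu^0$ has the same witnesses and the same $\gamma$ as $\mu$, so $H^*(\nu^0)\leq H(d)$. The same is true of $\nu^{a,Q}$, except that $Q$ is now the only witness against $a$. Adding $\gamma(a,Q)^{-2}\leq\Hsrc$ to coordinate $Q$ of an optimal cover shows that $H^*(\nu^{a,Q})\leq2H(d)$.

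In $\nu^a$, the optimal value is $v+\eta$, where $\eta\coloneqq\min_Q\gamma(a,Q)\leq1/5$ satisfies $\eta^{-2}\leq\Hsrc$. Give $a^*$ the margin $\eta$, and give each $b\in\Ac^-\setminus\{a\}$ the margin $d_b+\eta$. Denote the resulting gaps by $\gamma'$. The witnesses against such a $b$ are still $W_b$, and $\gamma'(b,Q)=\gamma(b,Q)+\eta$ on them. For every $Q$,
\[
    \gamma(b,Q)\leq\eta+|\nu^a(b;Q)-v-\eta|\leq2\gamma'(b,Q),
\]
so $\sum_Q\gamma'(b,Q)^{-2}\leq4\Hsrc$. For $a^*$, the distribution $Q^\circ$ is a witness with $\gamma'(a^*,Q^\circ)=\eta$, and $\gamma'(a^*,Q)\geq1/5$ for the other $Q$. Since $\Hsrc\geq25k$, we get $\sum_Q\gamma'(a^*,Q)^{-2}\leq2\Hsrc$. Adding $\eta^{-2}$ to coordinate $Q^\circ$ of an optimal cover for $\mu$ gives a cover for $\nu^a$. Hence $H^*(\nu^a)\leq4H(d)$.

\medskip
We may assume that the algorithm is correct with probability at least $1/2$ on each member, since otherwise the error bound is immediate.

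\paragraph{The cover term.}
Let $w_Q=\Eb_{\nu^0}[N(Q)]$. Let $\tau$ be the minimum of $\sum_{Q\in W_a}w_Q\gamma(a,Q)^2$ over $a\in\Ac^-$, and let $a$ attain it. If $\tau>0$, then $w/\tau$ is a cover of cost $T/\tau$. In all cases, $\tau\leq T/\Hcov$. By \eqref{eq:chain}, $K(\nu^0,\nu^a)\leq25T/\Hcov$. Applying \eqref{eq:change} to $E=\{\Aout=a^*\}$ gives
\[
    \Pb_{\nu^a}(\mathrm{error})\geq\tfrac14e^{-50T/\Hcov}.
\]

\paragraph{The search term.}
Now let $a$ attain the maximum in $\Hsrc$. Since $\sum_Q\Eb_{\nu^a}[N(Q)]=T$, some $Q$ satisfies $\Eb_{\nu^a}[N(Q)]\leq T\gamma(a,Q)^{-2}/\Hsrc$. Then $K(\nu^a,\nu^{a,Q})\leq25T/\Hsrc$. Applying \eqref{eq:change} to $E=\{\Aout=a\}$ gives
\[
    \Pb_{\nu^{a,Q}}(\mathrm{error})\geq\tfrac14e^{-50T/\Hsrc}.
\]
The larger of the two bounds is the one claimed. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}
\paragraph{The family.}
For $i\in[m]$, let $\eta_i\coloneqq2^{i-m}/(4m)$. Note that $\eta_i\leq1/8$ and $16k\leq32m^2\leq2\eta_i^{-2}$. The decisions are $a_0$ and $a_{ij}$ for $i,j\in[m]$. The distributions are $Q_0$, the $Q_{ij}$ for $i,j\in[m]$, and $\bar Q_1,\dots,\bar Q_m$. Define $\nu^0$ by
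\[
    \nu^0(a_0;Q_0)=\tfrac12,\qquad\nu^0(a_{ij};Q_{ij})=\tfrac12-\eta_i,\qquad\nu^0(a_{ij};\bar Q_i)=\tfrac12+\eta_i,
\]
with all other entries equal to $1$. For $p,q\in[m]$, obtain $\nu^{pq}$ from $\nu^0$ by raising the entry $(a_{pq},Q_{pq})$ to $\frac12+\eta_p$. The unique optimal decision is $a_0$ in $\nu^0$. In $\nu^{pq}$ it is $a_{pq}$, with value $\frac12+\eta_p$.

\paragraph{Complexities.}
In $\nu^{pq}$, take all margins equal to $\eta_p/2$. The following weights form a cover.
\begin{itemize}
\item Weight $\eta_p^{-2}$ on $Q_0$ handles $a_0$.
\item For $i<p$, weight $4\eta_p^{-2}$ on $\bar Q_i$ handles all $a_{ij}$, because $\eta_p-\eta_i\geq\eta_p/2$.
\item For $i\geq p$ and $(i,j)\neq(p,q)$, weight $\eta_i^{-2}$ on $Q_{ij}$ handles $a_{ij}$.
\end{itemize}
The cost is at most $(1+4(m-1)+\frac43m)\eta_p^{-2}\leq6m\eta_p^{-2}$. Each decision has at most two means different from $1$, so the search term is at most $8\eta_p^{-2}+16k\leq10\eta_p^{-2}$. Hence
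\begin{equation}\label{eq:Hpq}
    H^*(\nu^{pq})\leq6m\eta_p^{-2}\leq6m\eta_1^{-2}=h_{\max}.
\end{equation}
In $\nu^0$, take all margins equal to $\eta_1$. The weights $\eta_i^{-2}$ on the $Q_{ij}$ form a cover of cost at most $\frac43m\eta_1^{-2}$, and the search term is at most $2\eta_1^{-2}+4k\leq3\eta_1^{-2}$. So $H^*(\nu^0)\leq h_{\max}$ too.

\paragraph{The error bound.}
If $\Pb_{\nu^0}(\mathrm{error})>1/2$, then $\nu^0$ satisfies the claim. Otherwise, choose $(p,q)$ with $\Eb_{\nu^0}[N(Q_{pq})]\leq T/m^2$. For $\eta\leq1/4$, we have $\kl(\frac12-\eta,\frac12+\eta)\leq\frac{64}3\eta^2$. By \eqref{eq:chain} and \eqref{eq:Hpq},
\[
    K(\nu^0,\nu^{pq})\leq\frac{64\,T\eta_p^2}{3m^2}\leq\frac{128\,T}{m\,H^*(\nu^{pq})}.
\]
Applying \eqref{eq:change} to $E=\{\Aout=a_0\}$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:burn}}
The decisions are $a_0,\dots,a_m$, and the distributions are $Q_0$ and $Q_{ij}$ for $i,j\in[m]$. For $J\in[m]^m$, define $\nu^J$ by
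\[
    \nu^J(a_0;Q_0)=\tfrac12,\qquad
    \nu^J(a_i;Q_{ij})=\begin{cases}\frac12-\Delta,&j=J_i,\\[2pt] \frac12+\Delta,&j\neq J_i,\end{cases}
\]
with all other entries equal to $1$. Obtain $\nu^{J,i}$ from $\nu^J$ by raising the entry $(a_i,Q_{iJ_i})$ to $\frac12+\Delta$. The unique optimal decision is $a_0$ in $\nu^J$ and $a_i$ in $\nu^{J,i}$.

Take all margins equal to $\Delta$. In every member, the $m$ suboptimal decisions have one witness each, and weight $\Delta^{-2}$ on these $m$ distributions gives a cover. The search term is at most $m\Delta^{-2}+16k\leq2m\Delta^{-2}$, and $\Hsum(d)\leq k\Delta^{-2}\leq2m^2\Delta^{-2}$.

Suppose that an algorithm errs with probability at most $1/8$ on every member. Let $J$ be uniform, and put $N_i=\sum_jN(Q_{ij})$. There is an $i$ with $\Eb_J\Eb_{\nu^J}[N_i]\leq T/m$. Let
\[
    E=\{\Aout=a_0,\ N_i\leq4T/m\}.
\]
Markov's inequality gives $\Eb_J\Pb_{\nu^J}(E)\geq\frac78-\frac14=\frac58$, whereas $\Pb_{\nu^{J,i}}(E)\leq\frac18$ for every $J$.

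Stop the run just before $N_i$ would exceed $4T/m$. The stopped run determines $E$. The instance $\nu^{J,i}$ does not depend on $J_i$, and it differs from $\nu^J$ only in the entry $(a_i,Q_{iJ_i})$. Averaging \eqref{eq:chain} for the stopped run over $J$ therefore gives
\[
    \Eb_JK(\nu^{J,i},\nu^J)\leq\frac{4T}{m^2}\cdot\frac{64\Delta^2}3.
\]
By the inequalities of Pinsker and Jensen,
\[
    \frac12\leq\Eb_J\big[\Pb_{\nu^J}(E)-\Pb_{\nu^{J,i}}(E)\big]\leq\sqrt{\frac{128\,T\Delta^2}{3m^2}},
\]
which gives $T\geq3m^2/(512\Delta^2)$. \qed

\section{Extending to low-variance rewards}\label{app:variance}
\begin{proof}[Proof of Corollary~\ref{cor:variance}]
Appendices~\ref{app:conc} and~\ref{app:main} use only three facts about the estimates: the estimates and their targets lie in $[0,1]$, different blocks are independent, and \eqref{eq:tail} holds. Applying $\psi$ preserves the first two, so we check the third.

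For $p,q\in[0,1]$, let $\alpha=\frac\pi2|\psi(q)-\psi(p)|\in[0,\frac\pi2]$. Jensen's inequality and $\cos\alpha\leq e^{-\alpha^2/2}$ give
\[
    \kl(q,p)\geq-2\log\Big(\sqrt{qp}+\sqrt{(1-q)(1-p)}\Big)=-2\log\cos\alpha\geq\alpha^2\geq2\big(\psi(q)-\psi(p)\big)^2.
\]
Let $\hat p$ be the average of $N$ i.i.d.\ variables in $[0,1]$ with mean $p$. By \cite[Theorem 1]{Hoe63}, $\Pb(\hat p\geq q)\leq e^{-N\kl(q,p)}$ for $q\geq p$, and $\Pb(\hat p\leq q)\leq e^{-N\kl(q,p)}$ for $q\leq p$. Hence
\[
    \Pb\big(N(\psi(\hat p)-\psi(p))^2>u\big)\leq2e^{-2u}\qquad\text{for all }u\geq0.
\]
A union bound over $\Ac$ gives \eqref{eq:tail} for the transformed estimates.

For the last assertion, let $d$ be a margin vector for $\mu$. Then $d'_a=\psi(v)-\psi(v-d_a)$ is a margin vector for $\psi\circ\mu$ with the same witnesses. Since $\psi'\geq2/\pi$, the new gaps are at least $\frac2\pi\gamma(a,Q)$. So the cover and search terms each grow by a factor of at most $\pi^2/4$.
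\end{proof}

\end{document}
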